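# Nonparametric Regression from Many Incomplete External Datasets: Minimax Risk under Strongly Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the regression of a response on $p$ covariates from complete internal records, possibly none, and external datasets from the same population that each contain only some covariates. The covariates have an unknown strongly log-concave distribution, the response has bounded second moment, and the regression function has mean squared gradient at most $L^2$. Let $\kappa$ be the largest $k$ such that every $k$ covariates are jointly recorded at least $p^k$ times. For large $p$ and $\kappa\le p^{1/3}$, the minimax risk has order $1/(\kappa+1)$ under any arrangement of the datasets. Suppose next that each external dataset has at most $q$ covariates, all $q$-subsets are recorded sufficiently often, and the internal sample size is bounded by a fixed power of $p$. As $p\to\infty$ and then $q\to\infty$, the minimax risk is asymptotic to $2L^2/q$, and summary statistics attain it. With a known covariate distribution it is asymptotic to $L^2/q$.

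## 1 Introduction

A study that measures every covariate of interest is usually small. Registries and earlier investigations can be far larger, but each records its own selection of variables, and many release only summaries. An analyst may therefore hold a great deal of information about the response $Y$ together with parts of a covariate vector $\boldsymbol U$, and very little about $Y$ together with all of $\boldsymbol U$.

Dai and Shao [9] brought such information into kernel estimation of $\mu(\boldsymbol u)=E(Y\mid \boldsymbol U=\boldsymbol u)$ through moment constraints, and their Section 9 allows several external datasets. Their dimension is fixed, and the constraints change the asymptotic bias but not the convergence rate. This leaves three basic questions. Can many incomplete datasets take the place of complete records? Is anything lost by receiving only summary statistics? Must the joint distribution of $\boldsymbol U$ be known?

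Most earlier work on these questions imposes a form on $\mu$. Parametric models are treated in [7] and, for studies with different covariates and a reference sample of $\boldsymbol U$, in [13]. Linear regression with missing covariates is studied in [11, 14, 15], and [15] examines the role of complete unlabelled records. Nonparametric classification under an analysis-of-variance structure is considered in [16], and learning of Boolean classes from a few attributes per example in [1]. For complete data, [4] obtains the order $\log p/\log n$ for Lipschitz regression in high dimension under Gaussian and related designs.

We answer the three questions in high dimension, for strongly log-concave covariates and $E|\nabla\mu(\boldsymbol U)|^2\le L^2$. No additivity, sparsity or bound on the order of interactions is assumed.

1. A single coverage index $\kappa$ determines the minimax rate for any arrangement of the datasets, in the range $\kappa\le p^{1/3}$. As $p\to\infty$, uniformly consistent estimation is possible if and only if $\kappa\to\infty$. This can happen without one complete record, and with datasets whose number of covariates grows arbitrarily slowly.
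2. Suppose that sufficiently large datasets of $q$ covariates cover all $q$-subsets, and the internal sample has polynomial size. As $p\to\infty$ and then $q\to\infty$, the minimax risk is asymptotic to $2L^2/q$. Sample moments attain this value, and even the exact external distributions cannot improve it.
3. In the same regime, knowing the distribution of $\boldsymbol U$ halves the risk. It is worth as much as doubling the number of covariates in every external dataset.

Our upper bounds use Bizeul's sharp polynomial approximation inequality [3]. The main new construction is the lower bound in item 2. It gives strongly log-concave distributions whose $q$-dimensional marginals are exactly equal but whose densities differ greatly on certain tail events. The link between limited independence and moment problems appears in [2], and moment matching along one direction appears in [10]. Here the construction must also preserve convexity, withstand an internal sample, and reach the sharp constant.

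Section 2 defines the estimator and bounds its risk. Section 3 compares it with all procedures based on individual-level data. Section 4 treats a known covariate distribution. The theorems are proved in the Appendix, and supporting lemmas in Section 6.

## 2 The Use of External Summary Statistics

### 2.1 Methodology

The internal dataset consists of $n\ge0$ copies of $(Y,\boldsymbol U)$, where $\boldsymbol U\in\mathbb R^p$ and $p\ge2$. For $i=1,\dots,d$, the $i$th external dataset consists of $m_i$ copies of $(Y,\boldsymbol U_{S_i})$, where $S_i\subset\{1,\dots,p\}$ is given. All records are independent and come from one population. There is at least one record.

The number of records containing a set $T$ of covariates is
$$N(T)=n+\sum_{i:\,T\subset S_i}m_i .$$
Define
$$N_k=\min_{|T|=k}N(T),\qquad \kappa=\max\{0\le k\le p:\ N_k\ge p^k\}.$$
The sequence $N_k$ is nonincreasing. We call $\kappa$ the coverage index.

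For a multi-index $\alpha$, write $\boldsymbol u^\alpha=\prod_j u_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. The regression function satisfies
$$E[\{Y-\mu(\boldsymbol U)\}\boldsymbol U^\alpha]=0,\qquad|\alpha|\le k. \tag{1}$$
These are constraints of the type used in [9], where the term involving $\mu$ is evaluated on the internal sample. If $\mu$ is replaced by a polynomial $P_{\boldsymbol b}(\boldsymbol u)=\sum_{|\alpha|\le k}b_\alpha\boldsymbol u^\alpha$, then (1) becomes $\boldsymbol\Gamma\boldsymbol b=\boldsymbol c$, where
$$\Gamma_{\alpha\beta}=E\,\boldsymbol U^{\alpha+\beta},\qquad c_\alpha=E(Y\boldsymbol U^\alpha).$$
No entry involves more than $2k$ covariates, so both sides can be estimated externally.

Estimate each entry by its average over all records containing the required covariates. This needs only sample moments and sample sizes. Let $\widehat{\boldsymbol c}$ be the resulting vector, and let $\widehat{\boldsymbol\Gamma}$ be the resulting matrix with its negative eigenvalues set to zero. The estimator is
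$$\widehat\mu_k=P_{\widehat{\boldsymbol b}},\qquad \widehat{\boldsymbol b}\in\arg\min_{|\boldsymbol b|\le Mp^{C_0k}}\big(\boldsymbol b^\top\widehat{\boldsymbol\Gamma}\boldsymbol b-2\boldsymbol b^\top\widehat{\boldsymbol c}\big), \tag{2}$$
where $|\boldsymbol b|$ is the Euclidean norm, $M$ is given in (A3) below, and $C_0$ is a universal constant. This convex program is a polynomial version of available-case least squares [11, 14].

### 2.2 Risk Bound

Fix $0<L\le M$. Let $\nu$ be the distribution of $\boldsymbol U$ and $\|\cdot\|$ the norm of $L^2(\nu)$. A density $e^{-V}$ is $t$-strongly log-concave if $V(\boldsymbol u)-t|\boldsymbol u|^2/2$ is convex, with the value $+\infty$ allowed.

**Theorem 2.1.** *Assume the following conditions.*

*(A1) $\boldsymbol U$ has mean zero and a 1-strongly log-concave density.*

*(A2) $\mu$ belongs to the Sobolev space $H^1(\nu)$, and $E|\nabla\mu(\boldsymbol U)|^2\le L^2$.*

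*(A3) $EY^2\le M^2$.*

*There are universal constants $C_0,C_1>0$ such that, if $2\le2k\le p$ and $N_{2k}\ge1$, then*
$$E\|\widehat\mu_k-\mu\|^2\le \frac{L^2}{k}+\frac{M^2p^{C_1k}}{N_{2k}^{1/3}}. \tag{3}$$

After centering, (A1) covers every nondegenerate normal distribution with covariance at most the identity, as well as its restrictions to convex sets. Every $L$-Lipschitz function satisfies (A2). The first term of (3) does not depend on $p$, and the second can be made small by external data alone. Below we write $C_2=3C_1+3$.

## 3 The Use of External Individual-Level Data

### 3.1 Minimax Rate

Let $\mathcal P$ be the set of distributions of $(Y,\boldsymbol U)$ satisfying (A1)–(A3), and put
$$\mathcal R=\inf_{\widehat\mu}\sup_{\mathcal P}E\|\widehat\mu-\mu\|^2 .$$
The infimum is over all estimators with access to every individual record.

**Theorem 3.1.** *There are universal constants $C$ and $p_0$ such that, for all $n$, $d$, $S_i$ and $m_i$,*
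$$\mathcal R\le\frac{CM^2}{\kappa+1},$$
*and, if $p\ge p_0$ and $\kappa\le p^{1/3}$,*
$$\mathcal R\ge\frac{L^2}{16(\kappa+1)}.$$
*The upper bound is attained with summary statistics. The lower bound holds even when $\boldsymbol U$ is known to be standard normal. In particular, as $p\to\infty$, $\mathcal R\to0$ if and only if $\kappa\to\infty$.*

The sample sizes needed for large $\kappa$ are high powers of $p$, and the theorem shows that this is unavoidable. Without external data, an internal sample of polynomial size has bounded $\kappa$, so no estimator is uniformly consistent.

**Example 3.1 (The number of datasets).** Suppose that $n\le p^a$ and each of the $d\le p$ external datasets omits some covariate. A set $T$ containing one omitted covariate from each dataset has $N(T)=n$. Hence $\kappa\le\max(d-1,a)$. For fixed $a$, a bounded number of incomplete datasets therefore cannot give consistency, however large they are.

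If the omitted sets are disjoint and every $m_i\ge p^{d-1}$, then $\kappa\ge d-1$. For large $p$ and $a\le d\le p^{1/3}$, the minimax risk is then of order $1/d$.

### 3.2 Exact Constant

**Theorem 3.2.** *Fix $a>0$ and $\epsilon>0$, and assume the following conditions.*

*(B1) $n\le p^a$, and $|S_i|\le q$ for all $i$.*

*(B2) $N_q\ge p^{C_2q}$.*

*For every sufficiently large $q$, and every $p$ sufficiently large in terms of $q$,*
$$(2-\epsilon)\frac{L^2}{q}\le\mathcal R\le(2+\epsilon)\frac{L^2}{q}.$$
*The thresholds may also depend on $a,\epsilon,L,M$. The upper bound needs only (B2) and is attained by $\widehat\mu_{\lfloor q/2\rfloor}$. The lower bound needs only (B1). It holds even if $Y$ is two-valued and the exact distribution of $(Y,\boldsymbol U_S)$ is supplied for every $|S|\le q$.*

The estimator stops at degree $q/2$ although $E(Y\boldsymbol U^\alpha)$ is available up to degree $q$. The theorem shows that this apparent waste is necessary.

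The reason is roughly as follows. For a sum of many covariates that is nearly standard normal, marginals of order $q$ fix the first $q$ moments. These moments leave the density free beyond $\sqrt{2q}$. A function concentrated near a distant point $\rho$ can have mean squared gradient close to $\rho^2/4$ times its mean square, and $\rho^2/4=q/2$ at $\rho=\sqrt{2q}$. In that region we vary the density while holding its product with the signal fixed. The external distributions do not change, but the regression function does.

## 4 Known Covariate Distribution

Let $\mathcal P_\nu$ be the part of $\mathcal P$ with $\boldsymbol U\sim\nu$, and put
$$\mathcal R_0=\sup_\nu\inf_{\widehat\mu}\sup_{\mathcal P_\nu}E\|\widehat\mu-\mu\|^2\le\mathcal R ,$$
where $\nu$ ranges over (A1). Let $\bar N_k$ be the average of $N(T)$ over all sets of size $k$. Define $\bar\kappa\ge\kappa$ by using $\bar N_k$ in place of $N_k$.

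**Theorem 4.1.** *(i) If $p\to\infty$, $\kappa\to\infty$ and $\log\bar\kappa=o(\log p)$, then*
$$\{1-o(1)\}\frac{L^2}{\bar\kappa}\le\mathcal R_0\le\{1+o(1)\}\frac{L^2}{\kappa}.$$
*(ii) Under (B1) and (B2), for $q$ and then $p$ sufficiently large as in Theorem 3.2,*
$$(1-\epsilon)\frac{L^2}{q}\le\mathcal R_0\le(1+\epsilon)\frac{L^2}{q}.$$

**Example 4.1 (Random covariate sets).** Let $n\ge1$, and let each of $m\ge 1$ external records contain an independent, uniformly chosen set of $q$ covariates. Put
$$k^*=\max\left\{\frac{\log n}{\log p},\ \min\left(q,\frac{\log m}{\log(p^2/q)}\right)\right\}.$$
Suppose that $k^*\to\infty$ and $\log k^*=o(\log p)$. An external record contains a given set of size $k\le q$ with probability between $\{q/(ep)\}^k$ and $(q/p)^k$. The upper estimate gives $\bar\kappa\le k^*+1$. The lower estimate, Chernoff's inequality and a union bound give $\kappa\ge\{1-o(1)\}k^*$ with probability tending to one. Thus, with probability tending to one over the covariate sets, $\mathcal R_0=\{1+o(1)\}L^2/k^*$.

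For unknown $\nu$, we determine the exact constant only in the regime of Theorem 3.2.

## 5 Appendix

Throughout, $C$ is a universal constant that may change from line to line, and $G$ is standard normal of the appropriate dimension. Under (A1) each $U_j$ is sub-Gaussian, so $\|U_j\|_r\le C\sqrt r$ for $r\ge1$. By Hölder's inequality,
$$\|\boldsymbol U^\alpha\|_r\le\big(C\sqrt{r|\alpha|}\big)^{|\alpha|}. \tag{4}$$
We also use the von Bahr–Esseen inequality [17]: the mean $\bar X$ of $N$ independent copies of $X$ satisfies
$$E|\bar X-EX|^r\le2N^{1-r}E|X-EX|^r,\qquad1\le r\le2. \tag{5}$$

### 5.1 Proof of Theorem 2.1

Let $P=P_{\boldsymbol b}$ be the polynomial in Lemma 6.2, and let $\delta=1/\{k(k+1)\}$. Then $\|P-\mu\|^2\le L^2/k$, and $\|\partial^\alpha P\|\le2M\sqrt{k!}\,\delta^{-k/2}$ for all $|\alpha|\le k$. Taylor expansion about $\boldsymbol U$ gives
$$b_\alpha=\frac{\partial^\alpha P(0)}{\alpha!}=\sum_{|\beta|\le k-|\alpha|}\frac{E\{\partial^{\alpha+\beta}P(\boldsymbol U)(-\boldsymbol U)^\beta\}}{\alpha!\,\beta!}.$$
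There are at most $(p+1)^k$ multi-indices, and $k\le p$. The Cauchy–Schwarz inequality and (4) therefore give $|\boldsymbol b|\le Mp^{C_0k}$ for a universal $C_0$. So $P$ is feasible in (2).

The population version of the objective in (2) is $\|P_{\boldsymbol b}-\mu\|^2-\|\mu\|^2$. Comparing $\widehat\mu_k$ with $P$ yields
$$\|\widehat\mu_k-\mu\|^2\le\frac{L^2}{k}+2M^2p^{2C_0k}\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_F+4Mp^{C_0k}|\widehat{\boldsymbol c}-\boldsymbol c|.$$
Since $\boldsymbol\Gamma$ is positive semidefinite, removing negative eigenvalues does not increase the Frobenius error. Each original entry is an average of at least $N_{2k}$ records, and $\|Y\boldsymbol U^\alpha\|_{3/2}\le M\|\boldsymbol U^\alpha\|_6$. Apply (4) and (5) with $r=3/2$ and sum over the entries. This gives
$$E\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_F\le p^{Ck}N_{2k}^{-1/3},\qquad E|\widehat{\boldsymbol c}-\boldsymbol c|\le Mp^{Ck}N_{2k}^{-1/3},$$
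and (3) follows. ∎

### 5.2 Proof of Theorem 3.1

Take $k=\lfloor\kappa/C_2\rfloor$. If $k\ge1$, then $N_{2k}\ge N_\kappa\ge p^{C_2k}$, so (3) is at most $L^2/k+M^2p^{-k}\le2M^2/k$. If $k=0$, the zero estimator has risk at most $M^2$. This proves the upper bound.

For the lower bound, choose $T_0$ with $|T_0|=\kappa+1$ and $N(T_0)<p^{\kappa+1}$. Apply Lemma 6.3 with $K=3(\kappa+1)$. As $p\to\infty$, uniformly in $\kappa\le p^{1/3}$, we have $b\ge\sqrt p$ and $K/b\to0$. Also $N^*/b^K\le N(T_0)/b^K\le p^{-1/2}$. The expression in braces in (15) is therefore at least $1/2$ for large $p$, which gives the bound. ∎

### 5.3 Proof of Theorem 3.2

The upper bound follows from (3) with $k=\lfloor q/2\rfloor$.

For the lower bound, fix a small $\varepsilon>0$ and an integer $\tau>2a$. We construct centered, $(1-\varepsilon)$-strongly log-concave covariates and regression functions with $E|\nabla\mu|^2\le(1-\varepsilon)L^2$. Multiplying the covariates by $\sqrt{1-\varepsilon}$ then gives (A1) and (A2) without changing the risk.

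The covariates form independent blocks $(\boldsymbol x,\boldsymbol z)\in\mathbb R^J\times\mathbb R^J$. We let $J\to\infty$ first and $q\to\infty$ afterwards, and $o(1)$ and $O(1)$ refer to this iterated limit. Bounds "in $C^2$" are uniform bounds on a function, the Euclidean norm of its gradient, and the operator norm of its Hessian. Let $\gamma$ be standard normal measure and $E_\gamma$ expectation under it. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $[-1,1]$.

**Step 1: A smooth function that the internal sample cannot learn.** Let $\theta\in(\mathbb R^J)^{\otimes\tau}$ have independent standard normal entries, and define
$$g_\theta(\boldsymbol x)=2^{\tau/2}\langle\theta,\boldsymbol y(\boldsymbol x)^{\otimes\tau}\rangle,\qquad\boldsymbol y(\boldsymbol x)=\frac{\boldsymbol x}{\sqrt{J+|\boldsymbol x|^2}}.$$
The unit sphere has a $1/(2\tau)$-net of size at most $(1+4\tau)^J$. By a union bound over $\tau$-tuples from this net, the norm of $\theta$ as a multilinear form is at most a constant times $\sqrt J$, with probability tending to one. We have $|\boldsymbol y|\le1$, and the first and second derivatives of $\boldsymbol y$ have norms at most $J^{-1/2}$ and $C/J$. Hence, for a constant $C_\tau\ge1$ and with probability tending to one,
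$$\sup_{\boldsymbol x}|\nabla g_\theta|\le C_\tau,\qquad\sup_{\boldsymbol x}\|\nabla^2g_\theta\|_{\rm op}\le C_\tau J^{-1/2}. \tag{6}$$

Let $\boldsymbol x_0,\dots,\boldsymbol x_n$ be independent standard normal vectors, independent of $\theta$. Given these vectors, the values $t_i=g_\theta(\boldsymbol x_i)$ are jointly normal with mean zero. The variance of $t_0$ tends to one in probability. The correlation matrix $\boldsymbol\Sigma$ has entries $\cos^\tau\angle(\boldsymbol x_i,\boldsymbol x_j)$, so
$$E\|\boldsymbol\Sigma-\boldsymbol I\|_F^2\le(2\tau-1)!!\,(n+1)^2J^{-\tau}.$$
The Kullback–Leibler divergence of the conditional law of $(t_i)$ from the product of its marginals is $-\frac12\log\det\boldsymbol\Sigma$. This is at most $\|\boldsymbol\Sigma-\boldsymbol I\|_F^2$ when $\|\boldsymbol\Sigma-\boldsymbol I\|_F\le1/2$. Pinsker's inequality gives the following fact.

(I) If $n^2/J^\tau\to0$, then replacing $t_0$ by an independent standard normal variable changes the joint law of $(\boldsymbol x_i,t_i)_{0\le i\le n}$ by an amount tending to zero in total variation.

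**Step 2: A tail perturbation with $q$ vanishing moments.** Set
$$\rho=(1+\varepsilon)\sqrt{2q},\qquad\lambda(t)=\omega t\chi(t/\ell),\qquad\Lambda(s,t)=\chi\{(s-\rho)/\ell\}\lambda(t).$$
Since $\lambda$ is odd, $H:=Ee^{\lambda(G)}=Ee^{-\lambda(G)}$. As $\ell\to\infty$, $H$ tends to $e^{\omega^2/2}$, while the second derivatives of $\Lambda$ are bounded by a constant times $\omega/\ell$. Choose $\omega>0$ and then $\ell$, independently of $q$, so that
$$H^{-2}\le\varepsilon,\qquad C_\tau^2\sup\|\nabla^2\Lambda\|_{\rm op}\le\varepsilon/2. \tag{7}$$

Let $\mathcal H_j=\{P(s)e^{-s^2/2}:\deg P\le j\}$, and let $\Pi$ be the orthogonal projection of $L^2(ds)$ onto $\mathcal H_q$. For $0\le\eta\le1$, put
$$F_0(s,t,\eta)=e^{\eta\Lambda(s,t)}-1,\qquad F=F_0-\Pi F_0,$$
where $\Pi$ acts in $s$. Then $F(s,t,0)=0$, and
$$E\{F(G,t,\eta)P(G)\}=0\qquad\text{whenever }\deg P\le q. \tag{8}$$

We claim that $\Pi F_0=o(1)$ in $C^2$. By the recurrence relations for Hermite functions, both differentiation and multiplication by $s$ map $\mathcal H_j$ into $\mathcal H_{j+1}$ with norm at most $\sqrt{2(j+1)}$. Thus every unit vector $h\in\mathcal H_q$ satisfies
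$$\int_{\rho-\ell}^\infty h^2\,ds\le(\rho-\ell)^{-2j}\int s^{2j}h^2\,ds\le\left\{\frac{2(q+j)}{(\rho-\ell)^2}\right\}^j.$$
For $j=\lfloor\varepsilon q\rfloor$, the ratio in braces tends to $1/(1+\varepsilon)$. The bound is therefore exponentially small in $q$.

The function $F_0$ and its derivatives of order at most two in $(t,\eta)$ are bounded independently of $q$ and supported in $|s-\rho|\le\ell$. Their projections consequently have exponentially small $L^2(ds)$ norms. Taking up to three derivatives in $s$ costs only a power of $q$. The inequality $\|h\|_\infty^2\le2\|h\|_2\|h'\|_2$ now proves the claim.

**Step 3: From equal moments to equal marginals.** For $\boldsymbol z\in\mathbb R^J$, put
$$v_j=J^{-3/8}\sin(J^{-1/8}z_j),\qquad s(\boldsymbol z)=\sum_jv_j,\qquad Q(\boldsymbol z)=\sum_jv_j^2 .$$
Under $\gamma$, the mean of $Q$ is $1-\Delta$ with $\Delta\sim J^{-1/4}$, and its variance is at most $3/J$. The variable $s(\boldsymbol z)$ converges in distribution to $N(0,1)$. Define
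$$\eta(\boldsymbol z)=\chi\{(Q-1+\Delta)/\Delta\}.$$
This function is even in each coordinate, and $\gamma(\eta=1)\to1$. On its support, $1-2\Delta\le Q\le1$, $|\nabla Q|\le2J^{-1/2}$ and $\|\nabla^2Q\|_{\rm op}\le4/J$. It follows that
$$|\nabla s|\le1,\qquad\sup\big(\|\nabla^2s\|_{\rm op}+|\nabla\eta|+\|\nabla^2\eta\|_{\rm op}\big)\to0\quad\text{as }J\to\infty. \tag{9}$$

Write $F(s,t,\eta)=\int\widehat F(\xi,t,\eta)e^{i\xi s}d\xi$, and define
$$r(\boldsymbol z,t)=1+\int\widehat F\{\xi,t,\eta(\boldsymbol z)\}\,e^{-\xi^2/2}\prod_{j=1}^J(1+i\xi v_j)\,d\xi .$$
When the product is expanded, the coefficient of $\prod_{j\in T}v_j$ in the integral is $E\,\partial_s^{|T|}F(G,t,\eta)$. It is real, and it vanishes for $|T|\le q$ by (8) and Gaussian integration by parts. Given any set $S$ of at most $q$ coordinates, every remaining term is odd in some coordinate outside $S$. Therefore
$$E_\gamma\{r(\boldsymbol z,t)\mid\boldsymbol z_S\}=1\qquad\text{for all }t\text{ and }|S|\le q. \tag{10}$$

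We next approximate $r$. On the support of $\eta$,
$$e^{-\xi^2/2}\prod_j(1+i\xi v_j)=e^{i\xi s+W},\qquad W=\sum_j\{\log(1+i\xi v_j)-i\xi v_j\}-\frac{\xi^2}{2}.$$
The function $\log(1+iu)-iu$ differs from $u^2/2$ by at most $|u|^3/3$. Its first two derivatives are bounded by $|u|$ and $1$, and its real part is at most $u^2/2$. Hence
$$\operatorname{Re}W\le0,\qquad|W|\le\Delta\xi^2+J^{-3/8}|\xi|^3,\qquad|\nabla W|\le\frac{\xi^2}{\sqrt J},\qquad\|\nabla^2W\|_{\rm op}\le\frac{2\xi^2}{J}.$$
For fixed $q$, the function $\widehat F$ and its $(t,\eta)$-derivatives decay faster than any power of $\xi$, uniformly in $(t,\eta)$. So
$$r-1-F(s,t,\eta)=\int\widehat F\,e^{i\xi s}(e^W-1)\,d\xi$$
tends to zero in $C^2$ on the support of $\eta$ as $J\to\infty$. Off that support, the left side is identically zero.

Combining this with Step 2 gives $r=e^{\eta\Lambda}+o(1)$ in $C^2$. Since $\eta\Lambda=O(1)$ in $C^2$,
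$$\log r(\boldsymbol z,t)=\eta(\boldsymbol z)\Lambda\{s(\boldsymbol z),t\}+o(1)\qquad\text{in }C^2. \tag{11}$$
In particular, $r\ge r_0:=e^{-\omega\ell-1}$ for large $q$ and $J$.

Define
$$\nu_\theta(d\boldsymbol x,d\boldsymbol z)=r\{\boldsymbol z,g_\theta(\boldsymbol x)\}\,\gamma(d\boldsymbol x)\gamma(d\boldsymbol z).$$
By (10), this is a centered probability measure under which $(\boldsymbol x,\boldsymbol z_S)$ is standard normal whenever $|S|\le q$.

Suppose that (6) holds. Then (7), (9), (11) and the chain rule show that $\log r\{\boldsymbol z,g_\theta(\boldsymbol x)\}$ has gradient $O(1)$ and Hessian norm at most $\varepsilon/2+o(1)$. Thus $\nu_\theta$ is $(1-\varepsilon)$-strongly log-concave.

Call $\theta$ *good* if (6) holds and $|E_\gamma e^{-\lambda(g_\theta)}-H|\le1/q$. By (I) with $n=1$, the first two moments over $\theta$ of $E_\gamma e^{-\lambda(g_\theta)}$ tend to $H$ and $H^2$. Hence $\theta$ is good with probability tending to one as $J\to\infty$.

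**Step 4: The response.** Choose a nonzero, smooth, compactly supported function $\phi_0$ with $0\le\phi_0\le r_0$ and
$$\int\phi_0'(y)^2e^{-y}dy\le\frac{1+\varepsilon}{4}\int\phi_0(y)^2e^{-y}dy .$$
A small multiple of $e^{y/2}\chi(y/\ell')$ works for large $\ell'$. Put
$$\phi(\boldsymbol z)=\phi_0[\rho\{s(\boldsymbol z)-\rho\}],\qquad I=E_\gamma\phi^2 .$$
For fixed $q$, both $I$ and $E_\gamma\phi$ have positive limits as $J\to\infty$. The standard normal density at $\rho+y/\rho$ is proportional to $e^{-y-y^2/(2\rho^2)}$. Therefore
$$E_\gamma\phi=o(1),\qquad E_\gamma\phi=O(1)\,I,\qquad E_\gamma|\nabla\phi|^2\le\{1+\varepsilon+o(1)\}\frac{\rho^2I}{4}. \tag{12}$$

Let $B=\lfloor\varepsilon/\lim_JE_\gamma\phi\rfloor$, which does not depend on $J$. Then $BE_\gamma\phi=\varepsilon+o(1)$, and $BI$ is bounded away from zero. Take $J=\lfloor p/(2B)\rfloor$. For fixed $q$, (B1) gives $n^2/J^\tau\to0$ as $p\to\infty$.

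Let $\boldsymbol U$ consist of $B$ independent blocks with laws $\nu_{\theta_1},\dots,\nu_{\theta_B}$, completed by independent standard normal coordinates. Write $\phi_b$ and $r_b$ for the values of $\phi$ and $r$ in block $b$. Given $\boldsymbol U$, let $Y_1,\dots,Y_B$ be independent Bernoulli variables with means $\phi_b/r_b\le1$. Set
$$Y=A\prod_{b=1}^B(1-Y_b),\qquad A^2=\frac{4(1-\varepsilon)L^2}{(1+2\varepsilon)BHI\rho^2},\quad A>0.$$
Then $\mu=A\prod_b(1-\phi_b/r_b)$. Since $A^2=O(1)L^2/q$, condition (A3) holds for large $q$.

Within a block, the joint law of $Y_b$ and the covariates is $\phi\gamma$ on $\{Y_b=1\}$ and $(r-\phi)\gamma$ on $\{Y_b=0\}$. By (10) and independence of the blocks, the law of $(Y,\boldsymbol U_S)$ does not depend on $\theta_1,\dots,\theta_B$ when $|S|\le q$.

Now suppose that every $\theta_b$ is good. On the part of the support of $\phi$ where $\eta=1$, (11) gives
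$$r(\boldsymbol z,t)=\{1+o(1)\}e^{\lambda(t)}. \tag{13}$$
The event $\eta\ne1$ is negligible below. Indeed, for fixed $q$ its probability tends to zero, the integrands are bounded, and $I$ has a positive limit. Each factor $1-\phi_b/r_b$ lies in $[0,1]$, and $|\nabla\log r_b|=O(1)$. So (12) and (13) give
$$E|\nabla\mu|^2\le A^2\sum_bE_\gamma\frac{|\nabla\phi_b-\phi_b\nabla\log r_b|^2}{r_b}\le\{1+\varepsilon+o(1)\}\frac{A^2BHI\rho^2}{4}\le(1-\varepsilon)L^2 .$$
Thus good parameters give admissible models.

**Step 5: The Bayes risk.** Draw $\theta_1,\dots,\theta_B$ independently as in Step 1. We may assume that $0\le\widehat\mu\le A$, so the loss is at most $A^2$. Parameters that are not all good contribute at most $o(1)A^2$ to the average risk. The external data, and their exact distributions, carry no information about the parameters.

The average risk equals $E\{\widehat\mu(\boldsymbol U_0)-\mu(\boldsymbol U_0)\}^2$ for a new record $\boldsymbol U_0$. Generate this record and the $n$ internal records in three stages. First draw all the $\boldsymbol x$'s, which are independent of the parameters. Next draw the values $t=g_{\theta_b}(\boldsymbol x)$. Finally draw the $\boldsymbol z$'s and responses. The last stage, and $\mu(\boldsymbol U_0)$, depend on the parameters only through the $t$'s.

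Apply (I) in each of the $B$ blocks. At a cost of $o(1)A^2$, we may replace the $t$'s of the new record by independent standard normal variables. That record is then independent of all the data. The loss is thus at least the expected conditional variance of $A\prod_b(1-\phi_b/r_b)$ given $\boldsymbol U_0$.

Put $\bar r(\boldsymbol z)=E\,r(\boldsymbol z,G)$. In one block, $(\boldsymbol z,t)$ has density $r$ with respect to $\gamma$, and the conditional mean of $1-\phi/r$ given $\boldsymbol z$ is $1-\phi/\bar r$. The expected conditional variance is therefore
$$A^2\left[\Big(1-2E_\gamma\phi+E_\gamma\frac{\phi^2}{r}\Big)^B-\Big(1-2E_\gamma\phi+E_\gamma\frac{\phi^2}{\bar r}\Big)^B\right].$$
By (13), $E_\gamma(\phi^2/r)=\{H+o(1)\}I$ and $E_\gamma(\phi^2/\bar r)=\{H^{-1}+o(1)\}I$. The last display is at least
$$A^2B(1-2BE_\gamma\phi)\{H-H^{-1}+o(1)\}I .$$
Substituting (7) and the values of $A$ and $\rho$ gives
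$$\frac{q\mathcal R}{L^2}\ge\frac{2(1-\varepsilon)^2(1-2\varepsilon)}{(1+2\varepsilon)(1+\varepsilon)^2}-o(1).$$
Taking $\varepsilon$ small proves the theorem. ∎

### 5.4 Proof of Theorem 4.1

Define the Appell polynomials $\Psi_\alpha$ of $\nu$ by
$$\sum_\alpha\Psi_\alpha(\boldsymbol u)\frac{\boldsymbol t^\alpha}{\alpha!}=\frac{e^{\boldsymbol t^\top\boldsymbol u}}{Ee^{\boldsymbol t^\top\boldsymbol U}}.$$
The polynomial $\Psi_\alpha$ involves only coordinates with $\alpha_j>0$. Differentiation gives $E\partial^\beta\Psi_\alpha=\alpha!\,1\{\alpha=\beta\}$. Hence every polynomial has the expansion $P=\sum_\alpha(E\partial^\alpha P/\alpha!)\Psi_\alpha$.

The definition also gives $\boldsymbol u^\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta E(\boldsymbol U^{\alpha-\beta})\Psi_\beta(\boldsymbol u)$. For $j\le k$, let $w_j=\max_{|\alpha|=j}\|\Psi_\alpha\|_{4k}/(Ck)^j$. By (4), $w_j\le1+\sum_{i<j}\binom jiw_i$, and induction gives $w_j\le3^jj!$. Thus $\|\Psi_\alpha\|_{4k}\le(Ck)^{2k}$ for $|\alpha|\le k$.

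In this proof let $c_\alpha=E(Y\Psi_\alpha)$ and $r=2-1/k$. Hölder's inequality gives $\|Y\Psi_\alpha\|_r\le D:=M(Ck)^{2k}$. Let $\widehat c_\alpha$ be the available-case mean of $Y\Psi_\alpha$, clipped to $[-D,D]$. By (5),
$$E(\widehat c_\alpha-c_\alpha)^2\le(2D)^{2-r}E|\widehat c_\alpha-c_\alpha|^r\le8D^2N_k^{-1+1/k}.$$

Let $\boldsymbol\Gamma$ be the known Gram matrix of $(\Psi_\alpha)_{|\alpha|\le k}$. Use the estimator $\sum_\alpha\widehat b_\alpha\Psi_\alpha$, where $\widehat{\boldsymbol b}=(\boldsymbol\Gamma+\delta^k\boldsymbol I)^{-1}\widehat{\boldsymbol c}$ and $\delta=1/\{k(k+1)\}$. Put $\mathcal J(\boldsymbol b)=\|\mu-\sum b_\alpha\Psi_\alpha\|^2+\delta^k|\boldsymbol b|^2$. Completing the square gives
$$\mathcal J(\widehat{\boldsymbol b})\le\min\mathcal J+\delta^{-k}|\widehat{\boldsymbol c}-\boldsymbol c|^2 .$$
The polynomial of Lemma 6.2 has $|EP|\le2M$, and so $\min\mathcal J\le L^2/k+4M^2\delta^k$. Therefore
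$$\mathcal R_0\le\frac{L^2}{k}+\frac{4M^2}{k^2}+M^2(Ck)^{Ck}p^kN_k^{-1+1/k}. \tag{14}$$

For (i), fix $\varepsilon\in(0,1)$ and take $k=\lfloor(1-\varepsilon)\kappa\rfloor$. Since $N_k\ge p^\kappa$ and $\log k=o(\log p)$, the last term of (14) is $p^{-\{\varepsilon+o(1)\}\kappa}$ or smaller, and is $o(1/\kappa)$. For the lower bound, use Lemma 6.3 with $T_0=\emptyset$ and $K=\lceil(1+\varepsilon)\bar\kappa\rceil$. Then $N^*=\bar N_K<p^{\bar\kappa+1}$, $b^K=p^{\{1-o(1)\}K}$ and $K/b\to0$. The expression in braces in (15) tends to one. Letting $\varepsilon\to0$ proves (i).

For (ii), use (14) with $k=q$, and Lemma 6.3 with $T_0=\emptyset$ and $K=q+1>a$. In the lemma, $N^*=n$. Let $p\to\infty$ and then $q\to\infty$. ∎

## 6 Some Lemmas

We use two standard facts [6]. A $t$-strongly log-concave distribution satisfies $\operatorname{Var}f\le t^{-1}E|\nabla f|^2$. Its convolution with $N(0,s\boldsymbol I)$ is $(t^{-1}+s)^{-1}$-strongly log-concave.

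The first lemma is due to Bizeul [3]. For completeness we derive it from the heat-flow identities of Klartag and Putterman [12].

**Lemma 6.1.** *If $\nu$ is 1-strongly log-concave and $f\in H^1(\nu)$, then*
$$\min_{\deg P\le k}\|f-P\|^2\le\frac{E|\nabla f|^2}{k+1}.$$

*Proof.* By density, take $f$ smooth and compactly supported. Let $g$ be its residual after projection onto polynomials of degree at most $k$, and assume $g\ne0$. Put $K=k+1$.

Let $\nu_s=e^{-V_s}$ be the law of $\boldsymbol U+\sqrt sG$, and let $\mathcal L_s=\Delta-\nabla V_s\cdot\nabla$. Write $\varphi_s(\boldsymbol y)=E\{\varphi(\boldsymbol U)\mid\boldsymbol U+\sqrt sG=\boldsymbol y\}$, with norms of $\varphi_s$ taken in $L^2(\nu_s)$. Put $\Phi=\|\varphi_s\|^2$ and $\mathcal E=\|\nabla\varphi_s\|^2$. For $\varphi$ of polynomial growth, Proposition 2.3 and equations (32)–(33) of [12] give
$$\Phi'=-\mathcal E,\qquad\mathcal E'=-\|\mathcal L_s\varphi_s\|^2-\int\nabla\varphi_s^\top\nabla^2V_s\nabla\varphi_s\,d\nu_s .$$
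Since $\nabla^2V_s\succeq\boldsymbol I/(1+s)$,
$$\{(1+s)\mathcal E\}'\le-(1+s)\|\mathcal L_s\varphi_s\|^2\le-(1+s)\mathcal E^2/\Phi .$$
So $(1+s)\mathcal E/\Phi=-(1+s)\Phi'/\Phi$ is nonincreasing.

Take a bounded $h$ with unit norm in $L^2(\nu_s)$, and put $F(\boldsymbol u)=Eh(\boldsymbol u+\sqrt sG)$. Hermite expansion in $G$ gives $\sum_\alpha s^{|\alpha|}\|\partial^\alpha F\|^2/\alpha!=1$. Choose $P$ of degree at most $k$ with $E\partial^\alpha(F-P)=0$ for $|\alpha|\le k$. Applying the variance inequality $K$ times gives $\|F-P\|^2\le K!s^{-K}$. Since $\langle g_s,h\rangle=\langle g,F-P\rangle$, we obtain $\|g_s\|^2=O(s^{-K})$.

For $\varphi=g$, the monotone ratio can therefore never fall below $K$. Hence $\|g_s\|^2\le(1+s)^{-K}\|g\|^2$. Finally, polarization and continuity at $s=0$ [12, Lemma 2.5] give
$$\|g\|^2=\langle f,g\rangle=-\int_0^\infty\langle\mathcal L_sf_s,g_s\rangle\,ds\le\left\{\int_0^\infty(1+s)\|\mathcal L_sf_s\|^2ds\int_0^\infty\frac{\|g_s\|^2}{1+s}\,ds\right\}^{1/2}\le\frac{\|\nabla f\|\,\|g\|}{\sqrt K}.\quad ∎$$

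The next lemma controls the derivatives of the approximating polynomial without a lower bound on the covariance of $\boldsymbol U$. It uses the correspondence between input noise and derivative penalties [5].

**Lemma 6.2.** *Assume (A1) and (A2). Let $k\ge1$ and $\delta=1/\{k(k+1)\}$. There is a polynomial $P$ of degree at most $k$ such that*
$$\|\mu-P\|^2+\sum_{1\le|\alpha|\le k}\frac{\delta^{|\alpha|}}{\alpha!}\|\partial^\alpha P\|^2\le\frac{L^2}{k}.$$

*Proof.* Put $\boldsymbol W=\boldsymbol U+\sqrt\delta G$ and $f(\boldsymbol W)=E\{\mu(\boldsymbol U)\mid\boldsymbol W\}$. Given $\boldsymbol W$, the law of $\boldsymbol U$ is $(1+\delta^{-1})$-strongly log-concave. Hence $E\{\mu(\boldsymbol U)-f(\boldsymbol W)\}^2\le\delta L^2$.

Also $\nabla f=\delta^{-1}\operatorname{Cov}\{\mu(\boldsymbol U),\boldsymbol U\mid\boldsymbol W\}$. The Cauchy–Schwarz and variance inequalities give $E|\nabla f|^2\le L^2/(1+\delta)^2$. Apply Lemma 6.1 to $\boldsymbol W/\sqrt{1+\delta}$. It provides $Q$ of degree at most $k$ with $E\{f(\boldsymbol W)-Q(\boldsymbol W)\}^2\le L^2/(k+1)$. By orthogonality,
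$$E\{\mu(\boldsymbol U)-Q(\boldsymbol W)\}^2\le\delta L^2+\frac{L^2}{k+1}=\frac{L^2}{k}.$$
Let $P(\boldsymbol u)=EQ(\boldsymbol u+\sqrt\delta G)$. By Hermite expansion in $G$, the left side equals the expression in the lemma. ∎

**Lemma 6.3.** *Let $|T_0|=j$, $1\le K\le p-j$ and $b=\lfloor(p-j)/K\rfloor$. Let $N^*$ be the average of $N(T_0\cup T)$ over sets $T$ of size $K$ disjoint from $T_0$. When $\boldsymbol U$ is known to be standard normal, the square root of the minimax risk is at least*
$$\frac{L}{\sqrt{j+K}}\left\{\Big(1-\frac{2N^*}{b^K}\Big)_+^{1/2}-\frac{e^{K/b}}{2\sqrt{j+K}}\right\}. \tag{15}$$

*Proof.* Choose $K$ disjoint groups of $b$ coordinates outside $T_0$. Let $\mathcal T$ consist of the $D=b^K$ sets containing one coordinate from each group. Write $\pi_T=\prod_{i\in T}U_i$ and $c=L/\sqrt{j+K}$. For independent uniform signs $\theta_T$, put
$$f=cD^{-1/2}\sum_{T\in\mathcal T}\theta_T\pi_T,$$
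and let $h$ be $f$ clipped to $[-M,M]$. Let $Y'\in\{-M,M\}$ have conditional mean $h$ given $\boldsymbol U$, and set $Y=\pi_{T_0}Y'$. Then $\mu=\pi_{T_0}h$, $EY^2=M^2$, and $E|\nabla\mu|^2\le(j+K)c^2=L^2$.

Compare this model with the one in which $h=0$. A record omitting a coordinate of $T_0$ has the same law in both, because that coordinate is symmetric and $|Y'|$ is constant. A record with covariate set $S\supset T_0$ has chi-square divergence
$$M^{-2}\|E(h\mid\boldsymbol U_S)\|^2=M^{-2}\sum_{T\subset S\setminus T_0}\|h_T\|^2,$$
where $h=\sum_Th_T$ is the Hoeffding decomposition.

The function $h$ changes sign when any one group is negated. So $h_T=0$ unless $T$ meets every group, and in particular unless $|T|\ge K$. Permute the coordinates outside $T_0$ uniformly at random. Each such $T$ then lies in $S$ with probability no greater than that of a uniform set of size $K$. The sum of the divergences over all records therefore has mean at most $N^*c^2/M^2\le N^*$.

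Fix a permutation for which the average over $\theta$ is at most $N^*$. Kullback–Leibler divergence is additive over records and bounded by chi-square divergence. So the mutual information between $\theta$ and the data is at most $N^*$. Independence of the signs and Pinsker's inequality [8] give
$$\sum_TE\{E(\theta_T\mid\text{data})^2\}\le2\sum_TI(\theta_T;\text{data})\le2N^* .$$
The functions $\pi_{T_0}\pi_T$ are orthonormal. Hence every estimator of $\pi_{T_0}f$ has Bayes risk at least $c^2(1-2N^*/D)_+$.

It remains to account for clipping. We have $|f-h|\le f^2/(4M)$. Averaging over the signs and then over $\boldsymbol U$,
$$Ef^4\le3c^4E\Big(D^{-1}\sum_{T\in\mathcal T}\pi_T^2\Big)^2=3c^4(1+2/b)^K .$$
Thus the root mean square of $\pi_{T_0}(f-h)$ is at most $c^2e^{K/b}/(2M)$. The triangle inequality and $L\le M$ give (15). ∎
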